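# Degenerate PARAFAC arrays with a unique decomposition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Uniqueness of a CANDECOMP/PARAFAC decomposition is shown to be compatible with severe degeneracy. For an infinite sequence of sizes $n$, explicit real $n\times n\times n$ arrays are constructed whose rank is $R=(3-o(1))n$. Their $R$-factor decomposition is unique, and its Jacobian matrix has the largest possible rank. Nevertheless they can be approximated to any precision with $(1+o(1))n$ factors.

For these arrays least squares estimation fails although the model is correct and identifiable. With probability tending to one as $n$ grows, sufficiently weak Gaussian noise causes the best $R$-factor fit either not to exist or to have loadings beyond any given bound. A small example of a unique but degenerate array has dimensions $9\times9\times9$.

KEY WORDS: border rank; CANDECOMP; degeneracy; identifiability; least squares; three-way arrays; uniqueness

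## 1. INTRODUCTION

The CANDECOMP/PARAFAC (CP) model [1,2] writes a three-way array as a sum of $R$ triple products,

$$\underline X=\sum_{l=1}^R[\mathbf a_l,\mathbf b_l,\mathbf c_l]. \tag{1}$$

Its main attraction is that the factors are often unique [3]. Its main difficulty is degeneracy: some arrays are limits of models with fewer factors, whose loadings grow without bound [4].

The familiar examples suggest that these properties exclude each other. Paatero [5] constructed arrays of rank 3 that are limits of two-factor models, and an array of rank 5 that is a limit of three-factor models. He observed that the five factors can be rotated, and the same is true of the three factors in the smaller case. One might therefore expect that an array with a unique decomposition cannot be degenerate, and that its factors can be estimated by least squares once the noise is weak enough. The present work shows that both expectations are false.

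**Theorem 1.** For every integer $h\ge3$, put

$$n=h^7+h^3,\qquad R=3h^7-h^6,\qquad R_0=h^7+3h^6 .$$

There is an explicit real $n\times n\times n$ array $\underline X$ with the following properties.

(a) It is a limit of real arrays of rank at most $R_0$.

(b) Its rank is $R$ and its $R$-factor decomposition is unique. Both statements hold over the real and over the complex numbers.

(c) This decomposition is regular, as defined in Section 1.2.

**Theorem 2.** Let $\underline X$ be the array constructed for Theorem 1, and let $\underline Z$ have independent standard normal elements. With probability tending to one as $h\to\infty$, the array $\underline Z$ has the following property.

For every $L$ there is a $\sigma_0>0$, depending on $h$, $L$ and $\underline Z$, such that for $0<\sigma<\sigma_0$ no real $R$-factor model with loadings in $[-L,L]$ is a best fit to $\underline X+\sigma\underline Z$. The residual sum of squares of each such model exceeds the infimum over all real $R$-factor models by at least $\sigma^2n^2$.

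The arrays are specially constructed. No claim is made that randomly chosen loadings behave in this way.

### 1.1. Notation

As in References [3,5], $[\mathbf a,\mathbf b,\mathbf c]$ is the array with elements $a_ib_jc_k$. The symbol $\otimes$ denotes the Kronecker or tensor product, and $\|\cdot\|$ the Frobenius norm. Dot products are taken without complex conjugation.

An array is also regarded as a trilinear form. For the array (1),

$$\underline X(\mathbf p,\mathbf q,\mathbf t)=\sum_l(\mathbf p\cdot\mathbf a_l)(\mathbf q\cdot\mathbf b_l)(\mathbf t\cdot\mathbf c_l).$$

The arguments are called *test vectors*.

### 1.2. Terminology

The *border rank* of an array is the least number of factors with which it can be approximated arbitrarily well. An array is *degenerate* if its border rank is smaller than its rank.

A decomposition is *unique* if its triple products are determined up to order. The Jacobian matrix of (1) with respect to the loadings always has $2R$ null directions, which move scale between the modes of a factor. A decomposition is *regular* if there are no other null directions.

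### 1.3. Previous work

Kruskal's theorem [3] will be used in the following form. Suppose that a decomposition has $\rho$ factors and that in each mode every $k$ loading vectors are linearly independent. If $3k\ge2\rho+2$, then the rank is $\rho$ and the decomposition is unique. This also holds over the complex numbers [6]. For $n\times n\times n$ arrays the condition requires fewer than $3n/2$ factors, so here it can be applied only to small parts of the array.

De Silva and Lim [7] showed that best approximations can fail to exist on sets of positive volume. Positive results on stability need assumptions beyond uniqueness. Bhaskara *et al.* [8] assume a quantitative Kruskal condition and bounded loadings. The condition number of Breiding and Vannieuwenhoven [9] describes a neighborhood of the given factors. Evert and De Lathauwer [10] guarantee that a best fit exists near suitable arrays of low rank. Theorem 2 shows that uniqueness and regularity together cannot replace such assumptions.

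Alexeev *et al.* [11] gave explicit arrays of rank at least $(3-o(1))n$. Zuiddam [12] obtained the ratio $3-o(1)$ between rank and border rank. Neither work establishes uniqueness, and Theorem 1 attains both values with a unique decomposition. The author knows of no earlier example of a degenerate three-way array whose minimal decomposition is unique.

Three ideas are borrowed. The simplest building block below is Paatero's two-factor model. The approximation in Section 3 adapts a construction of Coppersmith and Winograd [13]. The inequality in Section 4.1 is a substitution argument of the kind used for algebras by Alder and Strassen [14]. The splitting of minimal decompositions of certain direct sums was studied by Feig and Winograd [15]. Here the summands overlap in all three modes, and the main task is to prove that every minimal decomposition still splits.

## 2. CONSTRUCTION OF THE ARRAYS

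Fix integers $h\ge1$, $m\ge2$ and $K\ge2$. Choose *generating vectors* $\boldsymbol\alpha_i,\boldsymbol\beta_i,\boldsymbol\gamma_i\in\mathbb R^m$, $i=1,\dots,K$, subject to two conditions.

- **(C1)** The vectors $\boldsymbol\alpha_i$ are pairwise linearly independent, and so are the $\boldsymbol\beta_i$ and the $\boldsymbol\gamma_i$.
- **(C2)** The $K$ arrays $[\boldsymbol\alpha_i,\boldsymbol\beta_i,\boldsymbol\gamma_i]$ are linearly independent.

Whenever $K\le m^3$, one may take

$$\boldsymbol\alpha_i=(i^{\,j})_{j=0}^{m-1},\qquad \boldsymbol\beta_i=(i^{\,mj})_{j=0}^{m-1},\qquad \boldsymbol\gamma_i=(i^{\,m^2j})_{j=0}^{m-1}. \tag{2}$$

The elements of the $i$th triple product are then $1,i,\dots,i^{m^3-1}$, so (C2) follows from the Vandermonde determinant.

Put $\rho=3h-1$ and choose distinct non-zero real nodes $s_1,\dots,s_\rho$, for example $s_r=r$. Define

$$\mathbf u(s)=(1,s,\dots,s^{h-1}),\qquad w_r=s_r^{-3h}\prod_{l\ne r}(s_r-s_l)^{-1}.$$

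Each mode is the space $(\mathbb R^m\oplus\mathbb R^K)\otimes\mathbb R^h$, of dimension $n=(m+K)h$. Let $\mathbf e_i$ be the unit vectors of $\mathbb R^K$. The loadings are

$$\begin{aligned}
\mathbf a_{ir}&=(\boldsymbol\alpha_i+s_r^h\mathbf e_i)\otimes\mathbf u(s_r),\\
\mathbf b_{ir}&=(\boldsymbol\beta_i+s_r^h\mathbf e_i)\otimes\mathbf u(s_r),\\
\mathbf c_{ir}&=(\boldsymbol\gamma_i+s_r^h\mathbf e_i)\otimes\mathbf u(s_r),
\end{aligned}$$

and the array is

$$\underline X=\sum_{i=1}^K\underline X_i,\qquad \underline X_i=\sum_{r=1}^{\rho}w_r[\mathbf a_{ir},\mathbf b_{ir},\mathbf c_{ir}]. \tag{3}$$

**Theorem 3.** Assume (C1) and (C2).

(a) The real border rank of $\underline X$ is at most $Kh+3m^2h^2$.

(b) Over the real or complex numbers, $\underline X$ has rank $K(3h-1)$ and the decomposition (3) is unique.

(c) The decomposition (3) is regular.

Theorem 1 is the case $m=h^2$, $K=h^6$. The three parts are proved in Sections 3, 4 and 5.

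### 2.1. Discussion of the model

The factors with a common index $i$ form *group* $i$. In each mode the $mh$ coordinates of $\mathbb R^m\otimes\mathbb R^h$ are called *shared*. The $h$ coordinates of $\mathbf e_i\otimes\mathbb R^h$ are *private* to group $i$.

For $h=1$ and nodes $\pm1$, one obtains

$$\underline X_i=[\boldsymbol\alpha_i,\mathbf e_i,\mathbf e_i]+[\mathbf e_i,\boldsymbol\beta_i,\mathbf e_i]+[\mathbf e_i,\mathbf e_i,\boldsymbol\gamma_i]+[\boldsymbol\alpha_i,\boldsymbol\beta_i,\boldsymbol\gamma_i].$$

This is Equation (8) of Reference [5], taken on its non-degenerate side. The degeneracy of the sum will come from the overlap of the groups. There is room for $m^3$ groups, whereas for fixed $h$ only $O(m^2)$ factors are needed to alter all elements having two or more shared indices.

The *loading spaces* of group $i$ are $\operatorname{span}(\boldsymbol\alpha_i,\mathbf e_i)\otimes\mathbb C^h$ and its analogues in the other modes. In their natural bases the loadings of factor $r$ are $(1,s_r,\dots,s_r^{2h-1})$. Any $2h$ of these vectors are independent, and $6h=2\rho+2$. By Kruskal's theorem, $\underline X_i$ has rank $\rho$ and a unique decomposition.

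Let $\mathcal W_i$ be the tensor product of the three loading spaces of group $i$. Then

$$\mathcal W_1+\dots+\mathcal W_K\quad\text{is a direct sum.} \tag{4}$$

Indeed, an element with an index private to group $i$ can be non-zero only in $\mathcal W_i$. In a vanishing sum all such elements therefore vanish separately. What remains has the form $\sum_i[\boldsymbol\alpha_i,\boldsymbol\beta_i,\boldsymbol\gamma_i]\otimes\underline G_i=0$, and (C2) gives $\underline G_i=0$.

### 2.2. Elements with two or three private indices

Write $\mu_d=\sum_rw_rs_r^d$. Then

$$\mu_d=0\quad(3h\le d\le6h-3),\qquad \mu_{3h-1}\ne0. \tag{5}$$

For the first statement, $\mu_d$ is the coefficient of $s^{\rho-1}$ in the Lagrange interpolant of $s^{d-3h}$, and $0\le d-3h\le\rho-2$. If $\mu_{3h-1}$ also vanished, then $\rho$ consecutive moments would vanish, forcing all $w_r=0$.

Identify a private test vector with a list $x=(x_1,\dots,x_K)$ of polynomials of degree less than $h$, so that $x\cdot\mathbf a_{ir}=s_r^hx_i(s_r)$. Regard these lists as elements of the algebra

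$$\mathcal A=(\mathbb C[s]/(s^h))^K,$$

with componentwise multiplication.

Define a linear functional on each component by $\varphi(s^d)=\mu_{2h+d}$ for $d<h$, and on $\mathcal A$ by summing over the components. Since $\varphi(s^{h-1})\ne0$, the pairing $\varphi(xy)$ is non-singular.

For $\mathbf v\in\mathbb C^m$ put $g_{\mathbf v}=(\mathbf v\cdot\boldsymbol\gamma_1,\dots,\mathbf v\cdot\boldsymbol\gamma_K)\in\mathcal A$. For private $x,y,z$ and a shared test vector $\mathbf v\otimes f$, Equation (5) gives

$$\underline X(x,y,z)=0, \tag{6}$$

$$\underline X(x,y,\mathbf v\otimes f)=\varphi(xy\,g_{\mathbf v}f). \tag{7}$$

Analogues of (7) hold with the shared vector in either of the other modes.

Fix one $\mathbf v$ with all $\mathbf v\cdot\boldsymbol\gamma_i\ne0$, and write $g=g_{\mathbf v}$. This element is invertible, so the form (7) is non-singular for this $\mathbf v$ and $f=1$.

## 3. THE ARRAYS AS LIMITS OF SMALLER MODELS

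For $\epsilon>0$, let the real numbers $\omega_1,\dots,\omega_h$ solve the Vandermonde system

$$\sum_{l=1}^h\omega_l(l\epsilon)^d=\mu_{2h+d}\qquad(0\le d<h).$$

As $\epsilon\to0$, one has $\omega_l=O(\epsilon^{1-h})$. The left side is therefore $O(\epsilon)$ for each $d\ge h$. In view of (5),

$$\sum_l\omega_l(l\epsilon)^d=\mu_{2h+d}+O(\epsilon)\qquad(0\le d\le3h-3). \tag{8}$$

Consider the model with $Kh$ factors

$$\underline Y_\epsilon=\epsilon^{-2}\sum_{i,l}\omega_l\big[(\boldsymbol\alpha_i+\epsilon\mathbf e_i)\otimes\mathbf u(l\epsilon),\ (\boldsymbol\beta_i+\epsilon\mathbf e_i)\otimes\mathbf u(l\epsilon),\ (\boldsymbol\gamma_i+\epsilon\mathbf e_i)\otimes\mathbf u(l\epsilon)\big].$$

By (8), its elements with three private indices are $O(\epsilon)$. Its elements with exactly two private indices differ from those of $\underline X$ by $O(\epsilon)$. Together with (6), this gives

$$\underline X=\underline Y_\epsilon+\underline D_\epsilon+O(\epsilon), \tag{9}$$

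where every non-zero element of $\underline D_\epsilon$ has at least two shared indices.

These elements lie on $3(mh)^2$ fibers, and an array supported on one fiber has rank at most one. Hence $\underline Y_\epsilon+\underline D_\epsilon$ has real rank at most $Kh+3m^2h^2$. This proves Theorem 3(a).

## 4. RANK AND UNIQUENESS

All decompositions in this section may be complex. An element of $\mathcal A$, or a linear functional on $\mathcal A$, is called *local* if it involves just one of the $K$ components.

### 4.1. The shared slices

Let $\mathcal H\subset\mathcal A$ be the span of all the elements $g_{\mathbf v}s^d$.

**Lemma.** Suppose that all the bilinear forms $\varphi(xyc)$, $c\in\mathcal H$, lie in the span of $q$ products $\xi_l(x)\eta_l(y)$ of linear functionals on $\mathcal A$. Then $q\ge(2h-1)K$. If equality holds, then for each $l$ the functionals $\xi_l$ and $\eta_l$ are local and belong to the same component.

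*Proof.* There are linear functionals $\lambda_l$ on $\mathcal H$ such that

$$\varphi(xyc)=\sum_{l=1}^q\lambda_l(c)\xi_l(x)\eta_l(y). \tag{10}$$

Taking $c=g$ shows that the $\xi_l$ span the dual space $\mathcal A^*$. Put $\mathcal N=s\mathcal A$. Call an index set $I$ *admissible* if the restrictions of $\xi_l$, $l\in I$, form a basis of $\mathcal N^*$. Admissible sets exist and have $(h-1)K$ members.

Fix such an $I$, and let $\mathcal U$ be the common kernel of the $\xi_l$ with $l\in I$. This is a complement of $\mathcal N$, so $x\mapsto(x_1(0),\dots,x_K(0))$ maps $\mathcal U$ bijectively onto $\mathbb C^K$. Consequently $gs^d\mathcal U$ spans $s^d\mathcal A$ modulo $s^{d+1}\mathcal A$ for each $d$. The products $xc$, with $x\in\mathcal U$ and $c\in\mathcal H$, therefore span $\mathcal A$.

For these $x$ and $c$, the left sides of (10) span $\mathcal A^*$ as functionals of $y$. The right sides involve only $l\notin I$. Thus $q-|I|\ge hK$, which is the stated inequality.

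Now assume equality. No product in (10) can then be omitted, and the $\eta_l$ with $l\notin I$ form a basis of $\mathcal A^*$. Let $y$ be a member of the dual basis. By (10), the form $(x,c)\mapsto\varphi(xyc)$ has rank at most one on $\mathcal U\times\mathcal H$. It will be shown that this makes $y$ local.

Whenever $g_{\mathbf v}y\ne0$, multiplication by a suitable power $s^d$ gives

$$s^dg_{\mathbf v}y=s^{h-1}(\kappa_1,\dots,\kappa_K)\ne0,$$

where $\kappa_i=0$ if $\mathbf v\cdot\boldsymbol\gamma_i=0$. With $c=s^dg_{\mathbf v}$,

$$\varphi(xyc)=\mu_{3h-1}\sum_i\kappa_ix_i(0). \tag{11}$$

First take $g_{\mathbf v}=g$, and choose $i$ with $\kappa_i\ne0$. Suppose that $y_j\ne0$ for some $j\ne i$. By (C1) there is a $\mathbf v$ with $\mathbf v\cdot\boldsymbol\gamma_i=0$ and $\mathbf v\cdot\boldsymbol\gamma_j\ne0$. This gives a second non-zero functional (11), which does not involve $x_i(0)$. The two functionals are independent on $\mathcal U$, contradicting the rank bound.

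Hence every member of the dual basis is local. It follows that $\eta_l$ is local whenever $l$ lies outside some admissible set.

Suppose instead that $l$ belongs to every admissible set. Then some non-zero $x\in\mathcal N$ is annihilated by all $\xi_{l'}$ with $l'\ne l$. By (10), all the functionals $y\mapsto\varphi(xyc)$ are multiples of $\eta_l$. Thus $x\mathcal H$ is the line spanned by $xg$. If $x$ had two non-zero components, (C1) would give a $g_{\mathbf v}$ that removes one and keeps the other, and $xg_{\mathbf v}$ would not lie on this line. So $x$ is local, and so is $\eta_l$.

By symmetry all the $\xi_l$ are local as well. Finally, the left side of (10) is block diagonal with respect to the components. Taking the block diagonal part of (10) deletes any product whose two functionals belong to different components. Since no product can be omitted, there is no such product. ∎

### 4.2. The rank

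Consider any decomposition

$$\underline X=\sum_{l=1}^{R'}[\mathbf a'_l,\mathbf b'_l,\mathbf c'_l],\qquad R'\le K(3h-1).$$

Let $\xi_l,\eta_l,\zeta_l\in\mathcal A^*$ be the private parts of its loadings. By (6), each $z\in\mathcal A$ gives a linear relation

$$\sum_l\zeta_l(z)\,\xi_l\otimes\eta_l=0.$$

The map $z\mapsto(\zeta_l(z))_l$ is injective, because the form $\underline X(x,\mathbf q,z)$ is non-singular for a suitable shared $\mathbf q$. The products $\xi_l\otimes\eta_l$ therefore span a space of dimension at most $R'-hK$.

This space contains all the forms (7). Applying the lemma to a basis chosen among the products gives $R'-hK\ge(2h-1)K$. Hence $R'=K(3h-1)$, and the rank is as claimed.

Equality has two further consequences, each valid for all permutations of the modes.

- **(i)** Every linear relation among the $\xi_l\otimes\eta_l$ has coefficients $(\zeta_l(z))_l$ for some $z\in\mathcal A$.
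- **(ii)** If $\xi_l\otimes\eta_l\ne0$, then $\xi_l$ and $\eta_l$ are local and belong to the same component.

For (ii), extend the given product to a basis chosen among the products, and use the equality case of the lemma.

### 4.3. Separation of the groups

If $\xi_l=0$, then the $l$th unit vector is a relation among the products $\xi\otimes\eta$, and (i) gives $\zeta_l\ne0$. In the same way $\eta_l\ne0$. Thus every factor has at least two non-zero private parts. By (ii), all its non-zero private parts belong to one component $i$. Assign the factor to group $i$, and let $\underline X'_i$ be the sum of the factors so assigned.

The arrays $\underline X'_i$ and $\underline X_i$ agree in every element that has a private index. If that index belongs to group $i$, both equal the element of $\underline X$. If it belongs to another group, both vanish.

It remains to locate the shared parts of the loadings. Let $\mathbf p$ be a shared test vector that annihilates $\boldsymbol\alpha_i\otimes\mathbb C^h$, so that $\underline X_i(\mathbf p,\cdot,\cdot)=0$. Put $\theta_l=\mathbf p\cdot\mathbf a'_l$ for factors assigned to group $i$, and $\theta_l=0$ for the others. For private $y$ and $z$,

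$$\sum_l\theta_l\eta_l(y)\zeta_l(z)=\underline X'_i(\mathbf p,y,z)=\underline X_i(\mathbf p,y,z)=0.$$

By (i), there is an $x\in\mathcal A$ with $\theta_l=\xi_l(x)$ for all $l$. For private $y$ and shared $\mathbf t$ it follows that

$$\underline X(x,y,\mathbf t)=\sum_l\theta_l\eta_l(y)(\mathbf t\cdot\mathbf c'_l)=\underline X'_i(\mathbf p,y,\mathbf t)=\underline X_i(\mathbf p,y,\mathbf t)=0.$$

Equation (7) now gives $x=0$, so all $\theta_l$ vanish.

The first-mode loadings assigned to group $i$ therefore lie in the loading space of that group. The same holds in the other modes, and hence $\underline X'_i\in\mathcal W_i$. By (4), $\underline X'_i=\underline X_i$ for every $i$.

Each $\underline X_i$ needs at least $\rho$ factors, so each group has exactly $\rho$. By Section 2.1 they are the factors in (3). This proves Theorem 3(b).

## 5. THE JACOBIAN MATRIX

Let $\dot{\mathbf a}_{ir},\dot{\mathbf b}_{ir},\dot{\mathbf c}_{ir}$ be a null direction of the Jacobian matrix:

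$$\sum_{i,r}w_r\big([\dot{\mathbf a}_{ir},\mathbf b_{ir},\mathbf c_{ir}]+[\mathbf a_{ir},\dot{\mathbf b}_{ir},\mathbf c_{ir}]+[\mathbf a_{ir},\mathbf b_{ir},\dot{\mathbf c}_{ir}]\big)=0. \tag{12}$$

When (12) is evaluated at three test vectors, a factor contributes nothing if two of its three loadings are annihilated.

The following observation is used twice. Suppose that

$$\sum_rw_r\theta_rs_r^{2h}y(s_r)z(s_r)=0 \tag{13}$$

for all polynomials $y,z$ of degree less than $h$. Then $\theta_r=s_r^hf(s_r)$ for a polynomial $f$ of degree less than $h$. Indeed, (13) imposes $2h-1$ independent conditions on $3h-1$ unknowns, and (5) shows that these $h$ dimensions are solutions.

### 5.1. Reduction to one group

Fix $j\ne i$. Let $x$ be private to group $i$, and put $\theta_r=x\cdot\dot{\mathbf a}_{jr}$. Evaluating (12) at $(x,y,z)$, with $y$ and $z$ private to group $j$, gives (13). Hence $\theta_r=s_r^hf(s_r)$.

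Now replace $z$ by $\mathbf v\otimes1$, where $\mathbf v\cdot\boldsymbol\gamma_i=0$ and $\mathbf v\cdot\boldsymbol\gamma_j=1$. Again only group $j$ contributes. The result is $\varphi(fy)=0$ for all $y$, so $f=0$. Thus, in any mode, the variations of a group have no private part belonging to another group.

Next let $\mathbf p$ be a shared test vector annihilating $\boldsymbol\alpha_j\otimes\mathbb C^h$, and put $\theta_r=\mathbf p\cdot\dot{\mathbf a}_{jr}$. Evaluation at $(\mathbf p,y,z)$, with $y$ and $z$ private to group $j$, again gives $\theta_r=s_r^hf(s_r)$.

Evaluate also at $(\mathbf p,y,\mathbf v\otimes1)$ with $\mathbf v\cdot\boldsymbol\gamma_j=1$. The other groups contribute nothing, because $y$ annihilates their second-mode loadings and, as just shown, their second-mode variations. Hence $\varphi(fy)=0$ for all $y$, and $f=0$.

All variations therefore lie in the loading spaces of their own groups. By (4), Equation (12) holds for each group separately.

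### 5.2. A single group

Drop the group index. Test vectors may now be identified with polynomials of degree less than $2h$, whose value on a loading of factor $r$ is their value at $s_r$.

Fix $r$, and divide the other $3h-2$ nodes into sets $J_1,J_2,J_3$ of sizes $h,h-1,h-1$. Let $f_1,f_2,f_3$ be the monic polynomials of degree $2h-1$ with zero sets

$$\{s_r\}\cup J_2\cup J_3,\qquad J_1\cup J_3,\qquad J_1\cup J_2 .$$

At every node other than $s_r$, two of them vanish. Equation (12) reduces to

$$w_r(f_1\cdot\dot{\mathbf a}_r)f_2(s_r)f_3(s_r)=0,$$

so $f_1\cdot\dot{\mathbf a}_r=0$.

Let $J_2\cup J_3$ run through the subsets of size $2h-2$ of a fixed set of $2h-1$ other nodes. By Lagrange interpolation, the resulting $f_1$ span all test polynomials vanishing at $s_r$. Hence $\dot{\mathbf a}_r$ is a multiple of $\mathbf a_r$, and similarly in the other modes.

The triple products of a minimal decomposition are linearly independent. The three multipliers of each factor must therefore add to zero. These are exactly the changes of scale, which proves Theorem 3(c).

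## 6. LEAST SQUARES FITTING OF NOISY DATA

In this section all models are real and $n,R,R_0$ are as in Theorem 1. The proof of Theorem 2 compares the amounts of noise that bounded and unbounded models can absorb.

### 6.1. Models with bounded loadings

Let $\mathcal T$ be the range of the Jacobian matrix at the decomposition (3), and let $P_{\mathcal T}$ be the orthogonal projection onto it. By regularity, $\dim\mathcal T=R(3n-2)$.

Fix $\underline Z$ and $L$. It may be assumed that $L$ is large enough to admit the true model. Let $Q_L(\sigma)$ be the smallest residual sum of squares for $\underline X+\sigma\underline Z$ among $R$-factor models with loadings in $[-L,L]$. Then

$$\liminf_{\sigma\to0}\sigma^{-2}Q_L(\sigma)\ge\|\underline Z\|^2-\|P_{\mathcal T}\underline Z\|^2. \tag{14}$$

To see this, take any sequence $\sigma\to0$ and corresponding minimizing models $\underline M_\sigma$. Comparison with the true model gives $\|\underline M_\sigma-\underline X\|\le2\sigma\|\underline Z\|$. Along a subsequence the loadings converge to an exact decomposition of $\underline X$. By uniqueness, this is (3) up to order and scale.

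The Jacobian matrix has constant rank near that point, since its rank there is the largest possible. Nearby loadings therefore produce a smooth manifold of arrays with tangent space $\mathcal T$ at $\underline X$. It follows that $\underline M_\sigma-\underline X$ is within $O(\sigma^2)$ of $\mathcal T$, which gives (14).

The quantity $\|P_{\mathcal T}\underline Z\|^2$ is chi-square distributed with $R(3n-2)$ degrees of freedom. Hence, in probability as $h\to\infty$,

$$n^{-2}\|P_{\mathcal T}\underline Z\|^2\to9. \tag{15}$$

### 6.2. Models with unrestricted loadings

For real $n\times n$ matrices $\mathbf F_1,\mathbf F_2,\mathbf F_3$, transform the three modes of $\underline X$ by $\mathbf I+\sigma\mathbf F_1$, $\mathbf I+\sigma\mathbf F_2$ and $\mathbf I+\sigma\mathbf F_3$. The result has border rank at most $R_0$ and equals $\underline X+\sigma\underline V+O(\sigma^2)$. The possible arrays $\underline V$ form a linear space $\mathcal V$.

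If $\underline V=0$, regularity shows that every $\mathbf a_{ir}$ is an eigenvector of $\mathbf F_1$. These loadings span $\mathbb R^n$, because they span each group's loading space and the $\boldsymbol\alpha_i$ span $\mathbb R^m$. So $\mathbf F_1$ is diagonal in a fixed basis, and the same holds for $\mathbf F_2$ and $\mathbf F_3$. Therefore

$$3n^2-3n\le\dim\mathcal V\le3n^2. \tag{16}$$

There are $R-R_0=2J$ factors left over, where $J=h^7-2h^6=(1-o(1))n$. Form $\underline N$ by replacing each of the first $J$ slices of $\underline Z$ by its best rank-two approximation, and the other slices by zero. Then $\underline N$ has rank at most $2J$ and is orthogonal to $\underline Z-\underline N$.

Choose $\underline V=P_{\mathcal V}(\underline Z-\underline N)$, and add $\sigma\underline N$ to the transformed array. The sum has border rank at most $R$. The infimum $Q_\infty(\sigma)$ over all $R$-factor models thus satisfies

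$$\limsup_{\sigma\to0}\sigma^{-2}Q_\infty(\sigma)\le\|\underline Z\|^2-\|\underline N\|^2-\|P_{\mathcal V}(\underline Z-\underline N)\|^2. \tag{17}$$

Two standard facts about an $n\times n$ standard Gaussian matrix are needed [16]. Its two largest squared singular values, divided by $n$, tend to 4 in probability. Its expected squared spectral norm is $O(n)$.

Apply the first fact to each slice, and Markov's inequality to the number of exceptional slices. For each $\delta>0$ this gives $\|\underline N\|^2\ge(8-\delta)n^2$ with probability tending to one.

The distribution of $\underline N$ is unchanged by sign changes and permutations of the rows or columns of any one slice. Its elements consequently have mean zero and are uncorrelated, and by the second fact their variances are $O(1/n)$. Hence $\mathrm E\|P_{\mathcal V}\underline N\|^2=O(n)$. Also $n^{-2}\|P_{\mathcal V}\underline Z\|^2\to3$ in probability, by (16).

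Together with (15), this shows that with probability tending to one,

$$\|\underline N\|^2+\|P_{\mathcal V}(\underline Z-\underline N)\|^2\ge10.8\,n^2,\qquad \|P_{\mathcal T}\underline Z\|^2\le9.2\,n^2 .$$

This event does not depend on $L$. On it, (14) and (17) give $Q_L(\sigma)-Q_\infty(\sigma)\ge\sigma^2n^2$ for all sufficiently small $\sigma$. Theorem 2 is proved.

### 6.3. The effect of regularization

Paatero [5] uses the penalty $\lambda(\|\mathbf A\|^2+\|\mathbf B\|^2+\|\mathbf C\|^2)$ on the factor matrices to speed up the iteration near degenerate regions. For the present arrays the penalty also restores correct estimation, by a standard compactness argument.

Fix $\underline Z$, and let $\sigma$ and $\lambda>0$ tend to zero with $\sigma^2/\lambda$ bounded. Comparison with the true model bounds the penalized minimum by $\sigma^2\|\underline Z\|^2+O(\lambda)$. The minimizing loadings therefore stay bounded, while the fitted array tends to $\underline X$. By uniqueness, the fitted triple products converge to the true ones, up to order.

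## 7. TWO SMALLER EXAMPLES

Both examples use $h=1$ and the nodes $\pm1$. They rest on better bounds for the term $\underline D_\epsilon$ in (9).

### 7.1. A 9 × 9 × 9 array

Take $m=2$ and $K=7$, with $\boldsymbol\alpha_i=(1,i)$, $\boldsymbol\beta_i=(1,i^2)$ and $\boldsymbol\gamma_i=(1,i^4)$. By Theorem 3 the array has rank 14, and its decomposition is unique and regular. It is nevertheless a limit of 13-factor models.

To verify this, put $\mathbf f(\theta)=(\cos\theta,\sin\theta)$ in the shared coordinates. The product formula for cosines shows that

$$\sum_{\theta\in\{0,\,2\pi/3,\,4\pi/3\}}[\mathbf f(\theta+p),\mathbf f(\theta+q),\mathbf f(\theta+t)]$$

depends only on $p+q+t$. Subtracting the cases $(0,0,0)$ and $(\pi/4,-\pi/4,0)$ gives six triple products whose sum is zero.

In each pair of modes, the first three factors span the symmetric $2\times2$ matrices, and the others supply a non-symmetric matrix. The six factors thus span all $2\times2$ matrices in each pair of modes.

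Consequently $\underline D_\epsilon$ is a directional derivative of this six-factor model with respect to its loadings in $\mathbb R^9$. Since the model itself is zero, each difference quotient has rank at most six. Equation (9) now bounds the border rank of $\underline X$ by $7+6=13$.

### 7.2. A symmetric array without negative congruences

Take $m=10$ and $K=120$. Let $\boldsymbol\alpha_i=\boldsymbol\beta_i=\boldsymbol\gamma_i$ run through the indicator vectors of the three-element subsets of $\{1,\dots,10\}$, normalized to unit length. Condition (C1) is clear. Condition (C2) holds because an element with three distinct indices is non-zero in just one triple product.

The resulting $130\times130\times130$ array has a unique and regular decomposition into 240 factors of equal size, with loadings $\boldsymbol\alpha_i\pm\mathbf e_i$. The cosines between different loadings are $0$, $1/6$ or $1/3$. All triple cosines therefore lie in $[0,1/27]$, far from the value $-1$ that usually signals degeneracy.

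Here $\underline D_\epsilon$ is symmetric. Choose 55 shared vectors $\mathbf q_l$ whose outer squares form a basis of the symmetric $10\times10$ matrices. For suitable vectors $\mathbf p_l$,

$$\underline D_\epsilon=\sum_{l=1}^{55}\big([\mathbf p_l,\mathbf q_l,\mathbf q_l]+[\mathbf q_l,\mathbf p_l,\mathbf q_l]+[\mathbf q_l,\mathbf q_l,\mathbf p_l]\big).$$

Each summand is the derivative of one triple product, and so is a limit of two-factor models. The border rank of $\underline X$ is thus at most $120+110=230$.

## 8. CONCLUSIONS

Rotational freedom is not a necessary feature of degenerate arrays. An array may have a single exact minimal decomposition, with no null directions except those of scale, while little more than one third as many factors fit it to any precision. It is not claimed that this fraction, or the size of the smallest example, is optimal.

For the arrays of Theorem 1, the diverging models have factors to spare. When the arrays are large and the noise is weak, these models fit the data better than any bounded model, with high probability. The failure concerns the global least squares criterion, so more thorough optimization cannot remove it. A proof of uniqueness does not by itself justify an unconstrained CP fit. With a suitable penalty on the loadings, uniqueness is again sufficient for recovery as the noise vanishes.
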